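\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\QQ{\mathbb Q}
\newcommand\cA{\mathcal A}
\newcommand\cL{\mathcal L}
\newcommand\cN{\mathcal N}
\newcommand\Leb{\mathrm{Leb}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[A Brenier-Type Theorem for MDPs of the Third Kind]
{Markov Decision Processes of the Third Kind: A Brenier-Type Theorem for the Law of the Cumulative Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of policies which attain a prescribed law of the cumulative reward in a finite-horizon Markov Decision Process. Our models have transition densities and satisfy the twist condition of optimal transport. Examples are linear systems with an invertible state matrix and a strictly convex action cost. We prove that every randomized, history-dependent policy is stochastically dominated by a Markov policy which randomizes only at atoms of the reward accumulated so far. Undominated policies never randomize elsewhere, and away from these atoms any two of them with the same reward law act alike on their common states. Suppose in addition that the intermediate rewards carry atomless noise and that the last action can discard reward. Then every attainable law is attained exactly by a Markov policy which is deterministic after the first period. Moreover, an atomless target together with the first decision rule determines the policy if and only if the target is undominated. Under a density bound and a smoothness condition we give a local stability estimate with a sharp exponent. Three counterexamples, one built on a Nikodym set, show that none of twist, noise and disposal can be dropped from the exact matching result.
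\end{abstract}

\maketitle

\noindent{\small\textsc{Key words}: Distributional MDPs, Randomized controls, Purification, Stochastic dominance, Optimal transport}

\section{Introduction}
A controller who maximizes the expected reward of a Markov Decision Process (MDP) gains nothing by tossing coins. The same is true for expected utility and for Average Value-at-Risk, once the accumulated reward is added to the state \citep{BO11,BR14}. \citet{BV26} call these problems MDPs of the first and second kind. In an MDP \emph{of the third kind} the whole law of the cumulative reward has to be brought to a target, and the usual argument for deterministic policies no longer applies. Their learning algorithm therefore feeds external noise into the controller at every stage. Their experiments produce many different policies with practically the same reward law, and they leave the description of the set of optimal policies open.

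In optimal transport the corresponding questions are settled by the theorem of \citet{Brenier91} and its extensions: under a twist condition, optimal couplings are maps and they are unique. In this article we prove a theorem of this type for the law of the cumulative reward.

\subsection{Motivation}\label{se:motivation}
We are interested in the following question.

\begin{prob}
Let a law of the cumulative reward be attainable. At which times and states must a policy randomize in order to attain it, and when is this policy unique?
\end{prob}

The mechanism can be seen in the linear quadratic example of \citet{BV26}. There the state moves from $s$ to $m=s+a$, Gaussian noise is added to $m$, and the reward is
\[
\rho(s,m)=-\tfrac12\big(s^2+(m-s)^2\big).
\]
Let $R$ be the reward accumulated so far. Suppose that near the point $(s,R)$ a policy sends some paths to $m$ and others to $m'<m$. Choose $c$ with $m'-2s<c<m-2s$. Take a path at $(s,R)$ which is heading for $m$ and a path at $(s+\varepsilon,R-c\varepsilon)$ which is heading for $m'$, and exchange their destinations. The rewards with which $m$ and $m'$ are reached increase by
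\[
\varepsilon(m-2s-c)-\varepsilon^2\qquad\text{and}\qquad \varepsilon(c-m'+2s)+\varepsilon^2 ,
\]
respectively. For small $\varepsilon>0$ \emph{both} numbers are positive. The future depends only on the destination, so the law of the cumulative reward moves up in the stochastic order.

An exchange between two paths with the same $R$ would in general improve only the sum of the two rewards. The difference $c\varepsilon$ in the accumulated reward is what distributes the gain to both. We therefore expect that randomization is wasteful wherever $R$ is spread out, that is, away from the atoms of its law.

\subsection{Extension to General Models}
We carry out this argument for states in $\RR^d$, nonconcave rewards and constrained actions. Suppose that the transitions have densities and that the reward is twisted (Assumptions \ref{as:density} and \ref{as:twist}). Call an attainable law \emph{efficient} if no other attainable law dominates it stochastically.
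\begin{enumerate}
\item Every policy is dominated by a Markov policy which randomizes only at atoms of the accumulated reward. A policy with an efficient law uses neither randomization nor the history anywhere else (Theorem \ref{th:dominance}).
\item If the last action can discard reward, then the same class of policies attains every attainable law \emph{exactly}. If also the intermediate rewards carry atomless noise, only the first decision has to be randomized (Theorem \ref{th:exact}).
\item Under these two further conditions, an atomless target and the first decision rule determine the policy if and only if the target is efficient. Otherwise the solutions form an infinite-dimensional set (Theorem \ref{th:unique}).
\item Under a density bound and a smoothness condition, the mean square difference of the marginal rewards of two solutions is locally at most a constant times the square root of the inefficiency of the target. The exponent is sharp (Theorem \ref{th:stable}).
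\end{enumerate}

Two restrictions should be noted. The investment example of \citet{BV26} is not twisted, and we say nothing about it. In their linear quadratic example the rewards carry no noise, so atoms may occur. There we remove the randomization from time $2$ on by letting the policy look at the previous state. We do not know whether this memory is needed in that example.

\subsection{Literature Review}
\citet{BGJ25} show for finite models that general criteria on the reward law can be optimized over randomized policies which are Markov in the state and the accumulated reward. They point out that randomization is needed in general. Such policies are also used by \citet{LM25} to imitate a return distribution. \citet{Pires25} identify objectives which can be handled by distributional dynamic programming. Constraints on reward distributions \citep{HJ13} and prospect theory \citep{HHT17} are further settings in which randomized strategies arise.

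The elimination of randomization in atomless models goes back to \citet{DWW51}. For MDPs, \citet{FP19} prove that any \emph{finite} vector of expected total rewards of an atomless, uniformly absorbing model is attained by a deterministic policy; see \citet{DPR25} for a recent proof and extension. A law amounts to infinitely many expectations. We show in Section \ref{se:counter} that in this case atomless noise alone is not enough, and we are not aware of an earlier purification theorem with Markov policies for the whole law. In spirit, the closest result is that of \citet{Dybvig88}: in a complete market the cheapest payoff with a given law is a monotone function of the state price.

Our tools come from optimal transport. The exchange of two destinations and the twist condition are classical \citep{GM96}. The selection of a coupling under a hard constraint by a secondary objective is known from $L^\infty$ and constrained transport \citep{CDJ08,JS12,Jylha15}. For a smooth reward and an absolutely continuous law of $(s,R)$, our one-period Proposition \ref{pr:pure} is close to those results. Here we also need singular laws and a rate. The main new point is that the law of the cumulative reward can be improved through a chain of such transport problems, with the accumulated reward as an extra coordinate. \citet{TLD24} connect dynamic programming and transport in a different way, with a transport cost as the objective.

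\subsection{Summary and Organization of the Article}
Section \ref{se:problem} introduces the model and the assumptions. Section \ref{se:exchange} develops the exchange argument and the procedure which removes the randomization. The main theorems are in Section \ref{se:main}. Section \ref{se:appl} treats linear systems, a consumption problem and the counterexamples. Two measure-theoretic proofs are deferred to the Appendix.

\section{The Problem and Assumptions}\label{se:problem}
\subsection{Problem Formulation}
Fix a horizon $T\ge2$, a law of the initial state $s_0\in\RR^d$, and $R_0=0$. At time $t=0,\ldots,T-1$ the controller observes $x_t=(s_t,R_t)$ and chooses a decision $m_t$ in a Polish space $M_t$. The reward function
\[
\rho_t:\RR^d\times M_t\to[-\infty,\infty)
\]
is upper semicontinuous, and $m$ is \emph{admissible} at $s$ if $\rho_t(s,m)>-\infty$. We suppose that an admissible decision can be selected in a Borel way at the states which can occur. The system evolves according to
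\begin{equation}\label{eq:dynamics}
y_t=R_t+\rho_t(s_t,m_t),\qquad (s_{t+1},\eta_{t+1})\sim q_t(\cdot\,|\,m_t),\qquad R_{t+1}=y_t+\eta_{t+1},
\end{equation}
where $q_t$ is a Borel kernel. Thus $m_t$ is a post-decision state, such as $s_t+a_t$ in Section \ref{se:motivation}. The reward noise $\eta_{t+1}$ may be zero. A terminal reward can be included in $\eta_T$.

A policy chooses admissible decisions as Borel functions of the history and of private random variables. It \emph{attains} $\mu$, or is a \emph{solution} for $\mu$, if $R_T$ has law $\mu$. The problem of \citet{BV26} is to minimize
\begin{equation}\label{eq:loss}
\cL(\pi)=\int_\RR\big|\varphi^*(u)-\EE^\pi[e^{iuR_T}]\big|^2w(u)\,du ,
\end{equation}
where $\varphi^*$ is the characteristic function of the target and $w$ is an integrable weight.

We write $F_\mu$ for the distribution function of $\mu$, and $\mu'\succeq\mu$ if $F_{\mu'}\le F_\mu$. The \emph{inefficiency} of an attainable law is
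\[
\iota(\mu)=\sup\Big\{\int_\RR(F_\mu-F_{\mu'})\,dx:\ \mu'\text{ attainable},\ \mu'\succeq\mu\Big\}.
\]
This is the largest gain in the mean which can be had without lowering any quantile. The law $\mu$ is \emph{efficient} if $\iota(\mu)=0$. For example, a maximizer of the expectation of a strictly increasing utility has an efficient law when the maximum is finite.

\subsection{Lifted Formulation}
For a given policy we use the following notation:
\begin{itemize}
\item $\Gamma_t$ is the law of $(x_t,m_t)$, which we call the \emph{plan} at time $t$;
\item $\lambda_t$ is the law of $x_t$, and $\beta_t$ is the law of $(m_t,y_t)$;
\item $\nu_t$ is the law of $R_t$, and $Z_t$ is the countable set of its atoms;
\item $\pi_t(\cdot\,|\,x)$ is the conditional law of $m_t$ given $x_t=x$.
\end{itemize}
By \eqref{eq:dynamics}, $\Gamma_t$ determines $\beta_t$, and $\beta_t$ determines $\lambda_{t+1}$. Hence, by induction, the Markov policy $(\pi_t)$ has the same plans and the same reward law as the given one \citep{DS66,BGJ25}.

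We call a policy \emph{pure off atoms} if for every $t\ge1$ there is a Borel map $\phi_t$ such that
\[
m_t=\phi_t(s_t,R_t)\quad\text{a.s. on }\{R_t\notin Z_t\}.
\]
At time $0$ we ask for nothing, since $R_0=0$ is an atom.

\subsection{Assumptions and Some Implications}
\subsubsection{Densities}
\begin{assumption}\label{as:density}
For $t\le T-2$ and every $m$, the conditional law of $s$ given $\eta$ under $q_t(\cdot\,|\,m)$ has a Lebesgue density.
\end{assumption}

When $\eta=0$ this is the existence of a transition density. In general it says that $s_t$ has a density given $(m_{t-1},y_{t-1},\eta_t)$, and so also given $R_t$. Under every policy we thus have
\begin{equation}\label{eq:ac}
\lambda_t\ll\Leb\otimes\nu_t,\qquad 1\le t\le T-1 .
\end{equation}

\subsubsection{The twist condition}
For $e\in\RR^d$ and an admissible pair $(s,m)$ let
\[
D_e\rho_t(s,m)=\liminf_{\varepsilon\downarrow0}\frac{\rho_t(s+\varepsilon e,m)-\rho_t(s,m)}{\varepsilon}.
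\]

\begin{assumption}\label{as:twist}
For each $t\ge1$ there is a countable set $E_t\subset\RR^d$ with the following property. If $m\ne m'$ are both admissible at $s$, then
\[
D_e\rho_t(s,m)>-D_{-e}\rho_t(s,m')\quad\text{for some }e\in E_t .
\]
\end{assumption}

If $\rho_t$ is finite and differentiable in $s$, we may take $E_t=\QQ^d$. The assumption is then the usual twist condition that $m\mapsto\nabla_s\rho_t(s,m)$ be injective. The one-sided form allows for constraints and for systems with fewer inputs than states; see Section \ref{se:appl}.

\subsubsection{Reward noise and disposal}
The next two assumptions are used only where stated.

\begin{assumption}\label{as:noise}
For $t\le T-2$ and every $m$, the law of $\eta$ under $q_t(\cdot\,|\,m)$ is atomless.
\end{assumption}

This gives $Z_t=\emptyset$ for $1\le t\le T-1$, however small the noise is. A policy which is pure off atoms is then deterministic and Markov after the first period.

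\begin{assumption}\label{as:disposal}
We have $\eta_T=0$, and there are Borel maps $\bar\rho:\RR^d\to\RR$ and $\hat m:\RR^d\times[0,\infty)\to M_{T-1}$ with
\[
\rho_{T-1}(s,m)\le\bar\rho(s),\qquad \rho_{T-1}\big(s,\hat m(s,v)\big)=\bar\rho(s)-v\qquad\text{for all } s,\ m \text{ and } v\ge0 .
\]
\end{assumption}

In Section \ref{se:motivation} this holds with $\bar\rho(s)=-s^2/2$ and $\hat m(s,v)=s+\sqrt{2v}$, because the last action has no effect other than its cost.

\section{The Exchange Procedure}\label{se:exchange}
In this section we fix a time $t$ and drop the index where possible.

\subsection{Rearrangements}
Let $\Gamma$ be a plan with associated laws $\lambda$ and $\beta$. A \emph{rearrangement} of $\Gamma$ is a random triple $(x,m,y)$, where $x=(s,R)$, such that
\[
x\sim\lambda,\qquad (m,y)\sim\beta,\qquad S:=R+\rho(s,m)-y\ge0\ \text{ a.s.}
\]
One may think of $(m,y)$ as an obligation to reach $m$ with at least $y$ in hand. A rearrangement assigns the obligations to the paths in a new way, and $S$ is its \emph{surplus}. We call $\Gamma$ \emph{saturated} if all its rearrangements have $S=0$ a.s.

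\begin{lemma}\label{le:propagate}
If a policy attains $\mu$ and one of its plans has a rearrangement with surplus $S$, then $\iota(\mu)\ge\EE[S]$.
\end{lemma}

\begin{proof}
Let $\Gamma_t$ be the plan in question, and follow the policy before time $t$. At time $t$ draw $(m,y)$ from its conditional law given $x=x_t$ in the rearrangement. Play $m$, set the surplus $S$ aside, and continue with the rules $\pi_{t+1},\ldots,\pi_{T-1}$, applied to the state and to the accumulated reward minus $S$. Since $(m,y)\sim\beta_t$, the variable $R_T-S$ has law $\mu$. Hence the law $\mu'$ of $R_T$ satisfies $\mu'\succeq\mu$ and $\int(F_\mu-F_{\mu'})\,dx=\EE[S]$.
\end{proof}

\subsection{Exchanging Destinations}
Let $Q$ be the law of $(x,m,m')$, where $x\sim\lambda$ and, given $x$, the decisions $m$ and $m'$ are independent with law $\pi(\cdot\,|\,x)$. For $e\in\RR^d$, $c\in\RR$ and $\delta,h>0$, we say that a triple with admissible decisions has \emph{type} $(e,c,\delta,h)$ if for all $\varepsilon\in[0,h]$
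\begin{equation}\label{eq:type}
\begin{aligned}
\rho(s+\varepsilon e,m)&\ge\rho(s,m)+(c+\delta)\varepsilon,\\
\rho(s-\varepsilon e,m')&\ge\rho(s,m')-(c-\delta)\varepsilon .
\end{aligned}
\end{equation}
By upper semicontinuity it suffices to check rational $\varepsilon$. So the triples of a given type form a Borel set.

\begin{lemma}\label{le:swap}
Let $A_1,A_2,\ldots$ be disjoint Borel sets, where $A_j$ consists of triples of type $(e_j,c_j,\delta_j,h_j)$. Let $n_j$ be the $x$-marginal of $Q$ restricted to $A_j$. Let $\sigma_j$ be a measure on pairs $(x,\tilde x)$ with
\[
\tilde x=x+\varepsilon\,(e_j,-c_j),\qquad 0<\varepsilon\le h_j ,
\]
such that both marginals of $\sigma_j$ are at most $n_j$. Then $\Gamma$ has a rearrangement with
\[
\EE[S]\ge\sum_j\delta_j\int\varepsilon\,d\sigma_j .
\]
\end{lemma}

\begin{proof}
Extend $\sigma_j$ as follows. Attach to $x$ a decision $m$, drawn from the conditional law of the first decision given $x$ under $Q|_{A_j}$. Attach to $\tilde x=(\tilde s,\tilde R)$ a decision $\tilde m$, drawn from the conditional law of the second decision given $\tilde x$. Put $y=R+\rho(s,m)$ and $\tilde y=\tilde R+\rho(\tilde s,\tilde m)$. Applying the first line of \eqref{eq:type} at $s$ and the second at $\tilde s$ gives
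\begin{equation}\label{eq:bothgain}
\tilde R+\rho(\tilde s,m)\ge y+\delta_j\varepsilon,\qquad R+\rho(s,\tilde m)\ge\tilde y+\delta_j\varepsilon .
\end{equation}
For a function $Y$ of these variables, write $[Y]_j$ for the image of the extended measure $\sigma_j$ under $Y$. Let $\bar\Gamma$ be the law of $(x,m,R+\rho(s,m))$ under $\Gamma$, and set
\[
\hat\Gamma=\bar\Gamma-\frac12\sum_j\big([x,m,y]_j+[\tilde x,\tilde m,\tilde y]_j\big)+\frac12\sum_j\big([\tilde x,m,y]_j+[x,\tilde m,\tilde y]_j\big).
\]
The $A_j$ are disjoint, and both the $(x,m)$-marginal and the $(x,m')$-marginal of $Q$ equal $\Gamma$. Hence each of $\sum_j[x,m,y]_j$ and $\sum_j[\tilde x,\tilde m,\tilde y]_j$ is at most $\bar\Gamma$, and $\hat\Gamma$ is a probability measure. It has the same $x$-marginal and the same $(m,y)$-marginal as $\bar\Gamma$. The surplus is zero under $\bar\Gamma$, and on the added terms it is bounded below by \eqref{eq:bothgain}.
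\end{proof}

It remains to find partners. This is where the atoms enter. The proof of the next result is given in the Appendix.

\begin{proposition}\label{pr:pure}
Let Assumptions \ref{as:density} and \ref{as:twist} hold, and let $t\ge1$. If the plan $\Gamma_t$ of a policy is saturated, then $m_t$ is a Borel function of $(s_t,R_t)$ a.s.\ on $\{R_t\notin Z_t\}$.
\end{proposition}

\subsection{Algorithm}\label{se:algorithm}
Given a policy with laws $\lambda_t$ and $\beta_t$, we build a new Markov policy forward in time. Its laws carry a prime. Start with $\lambda_0'=\lambda_0$, and for $t=0,\ldots,T-1$ do the following.
\begin{enumerate}
\item Among all couplings of $x=(s,R)\sim\lambda_t'$ and $(m,y)\sim\beta_t$, solve the transport problem
\begin{equation}\label{eq:transport}
\max\ \EE\big[\arctan\big(R+\rho_t(s,m)\big)\big]\quad\text{subject to}\quad R+\rho_t(s,m)\ge y\ \text{ a.s.}
\end{equation}
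\item Let $\Gamma_t'$ be the law of $(x,m)$ under a maximizer, and use the conditional law of $m$ given $x$ as the decision rule.
\item Obtain $\lambda_{t+1}'$ from $\Gamma_t'$ by \eqref{eq:dynamics}.
\end{enumerate}
Any bounded, continuous and strictly increasing function could replace $\arctan$.

\section{Deterministic and Unique Controls}\label{se:main}
We now state and prove the main results. The first one needs no concavity, compactness or moment condition, and no continuity of the transition kernel.

\begin{theorem}[Dominance]\label{th:dominance}
Let Assumptions \ref{as:density} and \ref{as:twist} hold.
\begin{itemize}
\item[a)] For every policy, with reward law $\mu$, there is a Markov policy which is pure off atoms and attains a law $\mu'\succeq\mu$. Each $s_t$ and each $m_t$ has the same law under both policies.
\item[b)] Every policy which attains an efficient law is pure off atoms.
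\end{itemize}
\end{theorem}

\begin{proof}
a) We run the algorithm of Section \ref{se:algorithm} and show by induction that there is a random triple $(s,R^\circ,R)$ with
\begin{equation}\label{eq:induction}
(s,R^\circ)\sim\lambda_t,\qquad (s,R)\sim\lambda_t',\qquad R\ge R^\circ .
\end{equation}
This is clear for $t=0$. Suppose it holds at time $t$. Drawing $m$ from $\pi_t(\cdot\,|\,s,R^\circ)$ and setting $y=R^\circ+\rho_t(s,m)$ gives a feasible coupling for \eqref{eq:transport}. The couplings of two fixed laws form a weakly compact set. Since $\rho_t$ is upper semicontinuous, the constraint is closed and the objective is upper semicontinuous. So a maximizer $\gamma$ exists, and its decisions are admissible because $y$ is finite.

We claim that $\Gamma_t'$ is saturated. Let $(x,m,y')$ be a rearrangement of $\Gamma_t'$ with surplus $S$. Then $(m,y')$ has the law which $(m,R+\rho_t(s,m))$ has under $\gamma$. Draw $y$ given $(m,y')$ from the corresponding conditional law under $\gamma$. We get $(m,y)\sim\beta_t$ and $y\le y'\le R+\rho_t(s,m)$. So $(x,m,y)$ is feasible for \eqref{eq:transport}, with value $\EE[\arctan(y'+S)]$. The maximal value is $\EE[\arctan y']$, and hence $S=0$ a.s. Proposition \ref{pr:pure} now shows that the new rule is deterministic off atoms when $t\ge1$.

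Finally, take $(x,m,y)\sim\gamma$ and draw $(s^+,\eta)$ from $q_t(\cdot\,|\,m)$. The triple
\[
\big(s^+,\ y+\eta,\ R+\rho_t(s,m)+\eta\big)
\]
satisfies \eqref{eq:induction} at time $t+1$. At time $T$ this gives $\mu'\succeq\mu$. The laws of the states and of the decisions are preserved by construction.

b) If $\iota(\mu)=0$, then all plans of a solution are saturated by Lemma \ref{le:propagate}. Apply Proposition \ref{pr:pure}.
\end{proof}

\begin{remark}
Consider any criterion which is monotone in the stochastic order, such as a quantile, a distortion of the expectation or a prospect-theory value. By part a) it suffices to optimize over policies which are pure off atoms. This remains true under arbitrarily many constraints of the form $\PP(R_T\le r)\le\alpha$, and under arbitrary constraints on the laws of the individual states.
\end{remark}

The loss \eqref{eq:loss} is not monotone, so for it we need to reproduce the law itself.

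\begin{theorem}[Exact matching]\label{th:exact}
Let Assumptions \ref{as:density}, \ref{as:twist} and \ref{as:disposal} hold, and let $\mu$ be attainable.
\begin{itemize}
\item[a)] The law $\mu$ is attained by a Markov policy which is pure off atoms. If also Assumption \ref{as:noise} holds, this policy satisfies $m_t=\phi_t(s_t,R_t)$ for all $t\ge1$.
\item[b)] Without Assumption \ref{as:noise}, $\mu$ is attained by a policy with $m_t=\phi_t(s_{t-1},s_t,R_t)$ for all $t\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Follow the policy of Theorem \ref{th:dominance} a) before time $T-1$, and let $\mu'$ be the law of $X=R_{T-1}+\bar\rho(s_{T-1})$. Then $\mu'\succeq\mu$. With an independent uniform variable $V$ put
\begin{equation}\label{eq:quantile}
U=F_{\mu'}(X-)+V\mu'(\{X\}),\qquad Y=F_\mu^{-1}(U).
\end{equation}
The variable $U$ is uniform. Thus $Y\sim\mu$ and $Y\le F_{\mu'}^{-1}(U)=X$ a.s., and the decision $\hat m(s_{T-1},X-Y)$ gives $R_T=Y$.

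The variable $V$ matters only if $X$ is one of the countably many atoms of $\mu'$. For each $s$, this singles out countably many values of $R$. By \eqref{eq:ac} and Fubini's theorem, the event has probability zero on $\{R_{T-1}\notin Z_{T-1}\}$. So the last rule is deterministic off atoms as well.

b) We modify the policy from a) at the times $t\ge2$, one after the other, without changing its plans. By Assumption \ref{as:density} the pair $(s_{t-1},s_t)$ has a joint density under any policy. It still has one after conditioning on $\{R_t=r\}$ for $r\in Z_t$, because this event has positive probability. Hence, on $\{R_t\in Z_t\}$, the first coordinate of $s_{t-1}$ has an atomless conditional law given $x_t$. Inserting this coordinate into its conditional distribution function yields a variable which is uniform given $x_t$. A Borel function of this variable and of $x_t$ has conditional law $\pi_t(\cdot\,|\,x_t)$. We use it as the decision on $\{R_t\in Z_t\}$.
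\end{proof}

Thus \eqref{eq:loss}, like any other function of the reward law, takes the same values on these classes as on the class of all policies. This holds whether or not the target is attainable. We turn to uniqueness, and write $\lambda^1\wedge\lambda^2$ for the largest measure below both $\lambda^1$ and $\lambda^2$.

\begin{theorem}[The set of solutions]\label{th:unique}
Let Assumptions \ref{as:density} and \ref{as:twist} hold, and let $\mu$ be attainable.
\begin{itemize}
\item[a)] Let $\mu$ be efficient and let $\pi^1,\pi^2$ be solutions. For $t\ge1$, their feedback maps agree $\lambda_t^1\wedge\lambda_t^2$-a.e.\ on $\{R\notin Z_t^1\cup Z_t^2\}$. Under Assumption \ref{as:noise}, two solutions with the same law of $(s_0,m_0)$ induce the same law of the whole process.
\item[b)] Let $\mu$ be atomless and not efficient, and let Assumption \ref{as:disposal} hold. Then there are solutions which coincide before time $T-1$ and whose laws of $(x_{T-1},R_T)$ form an infinite-dimensional convex set.
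\end{itemize}
In particular, under Assumptions \ref{as:density}--\ref{as:disposal}, the solutions for an atomless attainable law are determined by their first decision rule if and only if the law is efficient.
\end{theorem}

\begin{proof}
a) Toss a fair coin at time $0$ and follow $\pi^1$ or $\pi^2$ accordingly. This policy attains $\mu$. Its plans are $(\Gamma_t^1+\Gamma_t^2)/2$, and its atoms are $Z_t^1\cup Z_t^2$. It is pure off atoms by Theorem \ref{th:dominance} b), which gives the first claim. Under Assumption \ref{as:noise} there are no atoms for $t\ge1$. So $\Gamma^1_{t-1}=\Gamma^2_{t-1}$ implies $\lambda_t^1=\lambda_t^2$, and then both policies use the same deterministic rule at time $t$. The second claim follows by induction.

b) Before time $T-1$, follow a policy whose law dominates $\mu$ and differs from it. Define $X$ and $Y$ as in \eqref{eq:quantile}. Then $Y\le X$, and the two laws differ. So the event $\{Y<b<X\}$ has positive probability for some rational $b$. Restricted to this event, the laws of $x_{T-1}$ and of $Y$ are atomless, since $s_{T-1}$ has a density and $\mu$ is atomless.

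Replace the joint law of $(x_{T-1},Y)$ on this event by any other measure with the same two marginals. As $X$ is a function of $x_{T-1}$, we still have $Y\le X$ and $Y\sim\mu$. Drawing $Y$ given $x_{T-1}$ and playing $\hat m(s_{T-1},X-Y)$ therefore attains $\mu$. The couplings of two atomless measures form a convex set of infinite dimension: it contains the densities $1+f_1(x)f_2(Y)$ with respect to the normalized product, for all centered $f_1,f_2$ which are bounded by one.
\end{proof}

Between the two cases of Theorem \ref{th:unique} there is a quantitative transition. The proof is deferred to the Appendix.

\begin{theorem}[Stability]\label{th:stable}
Let $1\le t\le T-1$. Suppose that $q_{t-1}(\cdot\,|\,m)$ has a Lebesgue density on $\RR^{d+1}$ bounded by $\kappa$ for every $m$. Suppose further that a unit vector $e$, a constant $L\ge1$ and a Borel function $p$ satisfy
\begin{equation}\label{eq:semiconvex}
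\rho_t(s+\varepsilon e,m)\ge\rho_t(s,m)+\varepsilon\,p(s,m)-\tfrac L2\varepsilon^2
\end{equation}
for all admissible $(s,m)$ and all $\varepsilon\in\RR$. Let $\pi^1$ and $\pi^2$ attain $\mu$. Then for every $K\ge1$
\begin{equation}\label{eq:stable}
\int_{B_K}\big(p(s,m)-p(s,m')\big)^2\,\pi_t^1(dm|x)\,\pi^2_t(dm'|x)\,(\lambda_t^1\wedge\lambda_t^2)(dx)\le C\sqrt{\iota(\mu)} .
\end{equation}
Here $B_K$ is the set on which $|x|$, $|p(s,m)|$ and $|p(s,m')|$ are at most $K$, and $C$ depends only on $d,\kappa,L$ and $K$. The exponent $1/2$ cannot be increased.
\end{theorem}

For a differentiable reward, $p$ is the marginal reward $e\cdot\nabla_s\rho_t$. The choice $\pi^1=\pi^2$ is allowed, and then \eqref{eq:stable} bounds the randomization of a single policy. For the reward of Section \ref{se:motivation}, $p(s,m)-p(s,m')$ is the difference of the two actions.

\section{Applications}\label{se:appl}
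\subsection{Linear Systems}\label{se:linear}
Consider the system and one-stage reward
\begin{equation}\label{eq:linear}
s_{t+1}=As_t+Ba_t+\xi_{t+1},\qquad g(s_t)-\ell(a_t)+\eta_{t+1},\qquad a_t\in\cA\subset\RR^k .
\end{equation}
Here $A$ is invertible, $B$ is injective, and $\cA$ is a product of closed, possibly unbounded intervals. The functions $g$ and $\ell$ are differentiable, and $\ell$ is strictly convex. We do not ask for concavity of $g$. The noise variables are independent, and each $\xi_t$ has a density. All data may depend on $t$.

Put $m=As+Ba$ and $\rho(s,m)=g(s)-\ell(a)$, with $\rho=-\infty$ if $m\notin As+B\cA$. Assumption \ref{as:density} is clear. To check Assumption \ref{as:twist}, let $m,m'$ come from actions $a\ne a'$. Choose $u\in\QQ^k$ with the same sign pattern as $a-a'$, and so close to it that $u\cdot(\nabla\ell(a)-\nabla\ell(a'))>0$. Put $e=A^{-1}Bu$. From $s+\varepsilon e$ the point $m$ is reached with the action $a-\varepsilon u$. From $s-\varepsilon e$ the point $m'$ is reached with $a'+\varepsilon u$. Both actions lie in $\cA$ for small $\varepsilon>0$, and therefore
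\[
D_e\rho(s,m)+D_{-e}\rho(s,m')=u\cdot\big(\nabla\ell(a)-\nabla\ell(a')\big)>0 .
\]
Assumption \ref{as:disposal} holds if $\eta_T=0$, $\cA=\RR^k$ and $\ell$ is a positive definite quadratic form.

\subsubsection{The linear quadratic example}
Take the example of Section \ref{se:motivation} with real actions. By Theorem \ref{th:exact} b), external noise is not needed from time $2$ on, provided the controller may look at $s_{t-1}$. If the intermediate rewards are perturbed by any independent atomless noise, a deterministic function of $(t,s_t,R_t)$ suffices from time $1$ on.

\citet{BV26} generate their target with the feedback $a_t=-s_t/2$. This law is atomless, being that of a nonconstant polynomial in Gaussian variables. It is not efficient, because replacing the last action by zero increases the reward a.s. So Theorem \ref{th:unique} b) gives an infinite-dimensional set of solutions which differ in the last action. This is the action for which they observe non-uniqueness. In contrast, the law generated by the Riccati feedback is efficient, and so is the law of any maximizer of a finite expected utility with a strictly increasing utility function. For such targets Theorem \ref{th:unique} a) applies.

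\subsubsection{Learned policies}
For an efficient target, any successful learning method must eventually ignore its noise input after the first period.

\begin{corollary}
Consider \eqref{eq:linear} with compact $\cA$ and under Assumption \ref{as:noise}. Let the target be attainable and efficient, and let $w>0$. If $\cL(\pi^n)\to0$, then
\[
\EE^{\pi^n}\Big[\big|a_t-\EE^{\pi^n}[a_t\,|\,s_t,R_t]\big|^2\Big]\to0,\qquad 1\le t\le T-1 .
\]
\end{corollary}

\begin{proof}
The laws of $(x_t,a_t)$ are tight by induction on $t$. So every subsequence has a further subsequence along which they all converge weakly. The dynamics are continuous, hence the limits are the laws of $(x_t,a_t)$ under some Markov policy. Its loss is zero by dominated convergence, so it attains the target. By Theorem \ref{th:dominance} b) it satisfies $a_t=\phi_t(x_t)$ for a bounded Borel map $\phi_t$.

For a bounded continuous map $\psi$, the expression in the statement is at most $\EE^{\pi^n}[|a_t-\psi(x_t)|^2]$. Along the subsequence this tends to $\int|\phi_t-\psi|^2d\lambda_t$, which can be made arbitrarily small by the choice of $\psi$.
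\end{proof}

\subsection{A Consumption Problem}
Let $s\ge0$ be the wealth and $m\in[0,s]$ the amount saved. The reward is $\rho(s,m)=U(s-m)$, with $U$ continuous and strictly concave on $[0,\infty)$. The next wealth is $m$ times a nonnegative random return plus an independent, nonnegative income with a density. For $m>m'$ we have
\[
D_1\rho(s,m)=U'_+(s-m)>U_-'(s-m')=-D_{-1}\rho(s,m'),
\]
and the case $m<m'$ is symmetric. Thus Theorem \ref{th:dominance} and Theorem \ref{th:unique} a) apply to the law of the total utility from consumption.

\subsection{Three Counterexamples}\label{se:counter}
Each example violates one of Assumptions \ref{as:twist}, \ref{as:noise} and \ref{as:disposal}, and satisfies the other three assumptions. In each we find an attainable law for which $m_1$ cannot be a function of $(s_1,R_1)$.

We take $d=1$. At time $0$ there is only one decision, with reward zero. In the first two examples $T=3$, the state $s_2$ is an independent standard normal variable, $\rho_2(s,m)=-(m-s)^2$ for $m\in\RR$, and $\eta_3=0$. So the last period serves only to discard reward.

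\subsubsection{Without reward noise}
Let $s_1$ be uniform on $[0,1]$ and $R_1=0$. Let $M_1=\{0,1\}$ and $\rho_1(s,m)=(1+m)s$. Put $\eta_2=0$ if $m=0$, and $\eta_2=\pm5$ with equal probabilities if $m=1$. Choose a strictly increasing $f$ with
\[
f(s)=s,\qquad f(2s\pm5)=s\pm5\qquad\text{for }s\in[0,1].
\]
Every policy has $\EE[f(R_2)]=1/2$. So a law with $\int f\,d\mu=1/2$ can be attained only by discarding nothing. Its density at $s\in[0,1]$ then equals $\PP(m_1=0\,|\,s_1=s)$. Hence the law obtained by tossing a fair coin at time $1$ and discarding nothing cannot be attained without randomization.

\subsubsection{Without twist}
Let $(s_1,R_1)$ be uniform on $[0,1]^2$. A decision is a pair $m=(u,a)\in[0,1]\times\{0,1\}$, and $\rho_1(s,m)=-(s-u)^2$. Each value of $\partial_s\rho_1(s,\cdot)$ is thus taken by two decisions. Put
\[
\eta_2=\pm2a(1+N)+G,
\]
where $N$ is Poisson with mean $u$, the sign is fair, $G$ is standard normal, and the three are independent.

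Every policy has $\EE[R_3]\le1/2$, with equality only if $u=s_1$ a.s.\ and nothing is discarded. For such a policy let $\theta(s,R)=\PP(a=1\,|\,s_1=s,R_1=R)$. The law of $R_3$ determines that of $R_3-G$. The density of the latter at $2(1+j)+R$, for $R\in[0,1]$ and $j=0,1,\ldots$, is
\[
\frac1{2\,j!}\int_0^1\theta(s,R)\,e^{-s}s^j\,ds .
\]
By the Weierstrass theorem these numbers determine $\theta$ a.e. So the law belonging to $\theta\equiv1/2$ is neither attained nor dominated without randomization.

\subsubsection{Without disposal}
We use the following theorem of \citet{Davies52}. There is a set $\cN\subset[0,1]^2$ of measure one such that each point of $\cN$ lies on uncountably many lines which contain no other point of $\cN$. Passing to a subset, we may take $\cN$ to be $\sigma$-compact. Then the lines which meet $\cN$ exactly once form a Borel set.

For $K$ large, a set of points $(s,R)$ of positive measure lies on two such lines of the form $R+ms=y$ with $|m|\le K$. By the Jankov--von Neumann selection theorem \citep[Prop.~7.49]{BS78}, we can choose two such values $m^1(x)\ne m^2(x)$ as Borel functions on a Borel set $\cN'\subset\cN$ of positive measure.

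Now let $T=2$, and let $(s_1,R_1)$ be uniform on $[0,1]^2$. Put
\[
M_1=[-K,K+1],\qquad \rho_1(s,m)=sm,\qquad \eta_2=(2K+3)N,
\]
where $N$ is Poisson with mean $m+K+1$. Since $y_1\in[-K,K+2]$, the value of $R_2$ determines $(y_1,N)$. By the Weierstrass theorem again, the law of $R_2$ determines the law of $(m_1,y_1)$.

Consider the policy which tosses a fair coin between $m^1(x)$ and $m^2(x)$ on $\cN'$, and plays $K+1$ elsewhere. Any policy with the same reward law has the same law of $(m_1,y_1)$. On $\{|m_1|\le K\}$, the line $R+m_1s=y_1$ therefore contains a.s.\ exactly one point of $\cN$. This point must be $x_1$, because $x_1\in\cN$ a.s. So on this event $x_1$ is a fixed function of $(m_1,y_1)$, and the law of $(x_1,m_1)$ is the same for both policies. The coin cannot be avoided, although Theorem \ref{th:dominance} provides a dominating policy which does not toss it.

\section{Appendix}
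\subsection{Pairing Points Along Lines}\label{se:pairing}
Fix $e\ne0$, $c\in\RR$ and $h>0$. Write $s=s^\perp+ue$ with $s^\perp$ orthogonal to $e$, and put $z=R+cu$. The sets on which $(s^\perp,z)$ is constant are the lines with direction $(e,-c)$, and $u$ is a parameter on each of them. We cut every line into the segments $ih\le u<(i+1)h$, where $i$ is an integer.

Let $n$ be a finite measure on $\RR^{d+1}$, and disintegrate it over the segments. Suppose that almost all conditional laws are atomless. On each segment let $H$ be the conditional quantile function of $u$. Pair the point with parameter $H(v)$ with the point with parameter $H(v+\frac12)$, where $v$ runs through $(0,\frac12)$ with Lebesgue measure. Integrating over the segments gives a measure $\sigma$ on pairs
\[
\big(x,\ x+\varepsilon(e,-c)\big),\qquad \varepsilon=H(v+\tfrac12)-H(v)\in(0,h].
\]
The two marginals of $\sigma$ add up to $n$. So $\sigma$ is as required in Lemma \ref{le:swap}, and it has half the mass of $n$.

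\subsection{Further Proofs}
\begin{proof}[Proof of Proposition \ref{pr:pure}]
It suffices to show that $Q(m\ne m',\,R\notin Z_t)=0$. In that case $\pi_t(\cdot\,|\,x)$ is a point mass for $\lambda_t$-a.e.\ $x$ with $R\notin Z_t$, and its location is a Borel function of $x$.

Suppose the probability is positive. For a triple with $m\ne m'$, Assumption \ref{as:twist} gives $e\in E_t$ and rationals $c\ne0$ and $\delta>0$ such that
\[
D_e\rho_t(s,m)>c+\delta>c-\delta>-D_{-e}\rho_t(s,m').
\]
Necessarily $e\neq0$, and \eqref{eq:type} holds for some rational $h>0$. There are only countably many such types. So for one of them, the set $A_1$ of triples of this type with $R\notin Z_t$ has $Q(A_1)>0$.

Let $n_1$ be the $x$-marginal of $Q|_{A_1}$, and let $\nu^\circ$ be the atomless part of $\nu_t$. By \eqref{eq:ac} we have $n_1\ll\Leb\otimes\nu^\circ$. Since $c\ne0$, the change of variables $(s^\perp,u,R)\mapsto(s^\perp,z,R)$ is invertible and affine in $u$ for fixed $(s^\perp,R)$. Hence it carries $\Leb\otimes\nu^\circ$ to a constant multiple of itself. It follows that the conditional law of $R$ under $n_1$, on almost every line, is absolutely continuous with respect to $\nu^\circ$. In particular it is atomless.

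Section \ref{se:pairing} now yields a nonzero measure $\sigma_1$. By Lemma \ref{le:swap} there is a rearrangement with $\EE[S]\ge\delta\int\varepsilon\,d\sigma_1>0$. This contradicts saturation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}]
\textbf{Step 1: Reduction to one policy.} Consider the fair mixture of $\pi^1$ and $\pi^2$, which attains $\mu$, and let $Q$ belong to its plan at time $t$. With $\vartheta=d\lambda_t^1/d(\lambda_t^1+\lambda_t^2)$, its decision rule is $\vartheta\pi_t^1+(1-\vartheta)\pi_t^2$. Moreover
\[
\vartheta(1-\vartheta)\,\frac{\lambda_t^1+\lambda_t^2}{2}\ \ge\ \frac{\lambda_t^1\wedge\lambda_t^2}{4}.
\]
Write $p=p(s,m)$ and $p'=p(s,m')$. By the symmetry of $Q$, the left-hand side of \eqref{eq:stable} is at most $8I$, where
\[
I=\int_{B_K\cap\{p>p'\}}(p-p')^2\,dQ .
\]
The law of $x_t$ is a mixture of translates of the measures $q_{t-1}(\cdot\,|\,m)$, so it has a density bounded by $\kappa$.

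\medskip\noindent
\textbf{Step 2: Classes of triples.} For a triple in $B_K$ with $p>p'$, choose $\delta\in\{K2^{-i}:i\ge1\}$ with $3\delta\le p-p'<6\delta$. Let $c$ be the smallest integer multiple of $\delta$ with $c\ge p'+\delta$. Then $p'+\delta\le c\le p-\delta$, and in particular $|c|\le K$. By \eqref{eq:semiconvex}, the triple has type $(e,c,\delta/2,\delta/L)$.

Let $A_j$ be the disjoint classes of triples with the same pair $(\delta_j,c_j)$, and put $\alpha_j=Q(A_j)$. Each $\delta$ occurs in at most $3K/\delta$ classes. Hence
\begin{equation}\label{eq:classes}
I\le36\sum_j\delta_j^2\alpha_j,\qquad\sum_j\delta_j^2\le3K\sum_{i\ge1}K2^{-i}=3K^2 .
\end{equation}

\medskip\noindent
\textbf{Step 3: The gain from one class.} Apply Section \ref{se:pairing} to $n_j$ with $h_j=\delta_j/L\le K$. The coordinates $(s^\perp,z,u)$ have Jacobian one, so in them $n_j$ has a density bounded by $\kappa$. Let $b$ be the integral of this density over a segment with respect to $u$. Mass $b/2$ lies between any two paired points, so $\varepsilon\ge b/(2\kappa)$. The pairs on the segment have total mass $b/2$. Therefore
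\[
\int\varepsilon\,d\sigma_j\ge\frac1{4\kappa}\int\sum_{\text{segments}}b^2\;ds^\perp dz,
\qquad
\alpha_j=\int\sum_{\text{segments}}b\;ds^\perp dz .
\]
On the support of $n_j$ we have $|s^\perp|\le K$, $|u|\le K$ and $|z|\le K+K^2$. So the relevant values of $(s^\perp,z)$ have volume at most $V=(2K)^{d}(1+K)$, and on each line at most $2K/h_j+2\le4K/h_j$ segments carry mass. The Cauchy--Schwarz inequality gives
\[
\int\varepsilon\,d\sigma_j\ge\frac{h_j\,\alpha_j^2}{16\,\kappa KV}.
\]

\medskip\noindent
\textbf{Step 4: Summation.} Lemmas \ref{le:propagate} and \ref{le:swap} yield
\[
\iota(\mu)\ge\sum_j\frac{\delta_j}{2}\int\varepsilon\,d\sigma_j\ge\frac1{32\,\kappa LKV}\sum_j\delta_j^2\alpha_j^2 .
\]
By \eqref{eq:classes} and the Cauchy--Schwarz inequality,
\[
I\le36\Big(\sum_j\delta_j^2\Big)^{1/2}\Big(\sum_j\delta_j^2\alpha_j^2\Big)^{1/2}\le36K\sqrt{96\,\kappa LKV\,\iota(\mu)} .
\]
This proves \eqref{eq:stable}.

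\medskip\noindent
\textbf{Step 5: Sharpness.} Let $T=2$ and $d=1$, with a single decision at time $0$. Let $(s_1,R_1)$ be uniform on $[-1,1]\times[0,1]$, and put $M_1=\{-1,1\}$, $\rho_1(s,m)=sm$ and $\eta_2=0$. Then \eqref{eq:semiconvex} holds with $e=1$, $L=1$ and $p(s,m)=m$.

For $\alpha\in(0,1)$, let $\pi^1=\pi^2$ play the sign of $s_1$ if $|s_1|>\alpha$, and toss a fair coin otherwise. The expected reward of this policy is $\alpha^2/2$ below the maximal one, so $\iota(\mu)\le\alpha^2/2$. For $K=2$ the left-hand side of \eqref{eq:stable} equals $2\alpha$. Letting $\alpha\downarrow0$ rules out every exponent larger than $1/2$.
\end{proof}

\end{document}
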